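# The cost of convergence rates under approximate source conditions—tractable and intractable degrees of nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for nonlinear ill-posed equations follow from a degree of nonlinearity $(c_1,c_2)$ and the decay of a distance function, but they refer to global minimizers of a non-convex functional. We study how many evaluations of the forward operator are needed to reach these rates. We work in Hilbert spaces, with operators smoothing of order $a>0$, power-type approximate source conditions of order $0<\mu\le 1$, and degrees with $0<c_1\le1$ and $c_1+2c_2\le2$. Methods may be adaptive and randomized, and they see the operator only through its values and derivatives. Put $\theta=2\mu c_2-(1+\mu)(1-c_1)$ and $n=\delta^{-1/(a(1+\mu))}$, where $\delta$ is the noise level. If the degree is prescribed at the solution only, the logarithm of the worst-case cost has the exact order $n$ for $\theta\le0$ and $n^{1-2a\theta}$ for $0<\theta<1/(2a)$, while $\mathcal O(n)$ evaluations suffice for $\theta\ge1/(2a)$. If the degree is prescribed at all points, the cost is still exponential in $n$ for $\theta<0$, and at most logarithmic for $\theta>0$. For the classical tangential cone condition, the cost is at most polynomial for every constant below one and exponential for every constant above one.

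## 1. Introduction

Hein and Hofmann [7] carried the *method of approximate source conditions* of [8] over to nonlinear ill-posed problems. They combine a *distance function*, which measures the smoothness of the solution, with the *degree of nonlinearity* introduced in [9]. Their theory needs the derivative of the forward operator only at the solution, and for $c_1>0$ it avoids the smallness condition of [5]. Pointwise conditions of this kind remain in use (see, e.g., [13, 18]).

The resulting rates concern global minimizers. Convergence results for algorithms typically require more. One option is a tangential cone condition throughout a ball, with a constant below $1/2$ (see [6]) or below $1$ (see [15]). Another is a benchmark source condition together with a smallness condition (see [1, 11, 17]). This paper asks whether the difference is a weakness of the known algorithms or a property of the problems.

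We consider equations

$$F(u)=v \tag{1.1}$$

between Hilbert spaces $U$ and $V$, with solution $u^\dagger$ and data satisfying $\|v^\delta-v\|\le\delta$. The operator $F$ has degree $(c_1,c_2)$ at a point $u$, with constant $K$, if

$$\|F(\tilde u)-F(u)-F'(u)(\tilde u-u)\|\le K\|F(\tilde u)-F(u)\|^{c_1}\|\tilde u-u\|^{2c_2} \tag{1.2}$$

for all $\tilde u$ in its domain. Suppose that this holds at $u=u^\dagger$ with $c_1>0$ and $c_1+c_2\le1$, and that the distance function decays like $R^{-\mu/(1-\mu)}$. By [7, example 4.9], the minimizers $u_\alpha^\delta$ of $\|F(u)-v^\delta\|^2+\alpha\|u\|^2$ then satisfy, for suitable $\alpha=\alpha(\delta)$,

$$\|u_\alpha^\delta-u^\dagger\|=\mathcal O\big(\delta^{\frac{\mu c_1}{1+\mu-2\mu c_2}}\big). \tag{1.3}$$

We show that the number of evaluations of $F$ needed for such an accuracy is governed by the index

$$\theta:=2\mu c_2-(1+\mu)(1-c_1). \tag{1.4}$$

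All degrees covered by (1.3) have $\theta\le0$. We also admit stronger degrees with $\theta>0$, for which the target is the rate $\delta^{\mu/(1+\mu)}$ of the linear theory. For operators smoothing of order $a$, and with $n=\delta^{-1/(a(1+\mu))}$, the worst-case cost under assumption 2.1 is as follows.

| | (1.2) at $u^\dagger$ only | (1.2) at all points |
|---|---|---|
| $\theta<0$ | $\exp(\Theta(n))$ | $\exp(\Theta(n))$ |
| $\theta=0$ | $\exp(\Theta(n))$ | $\mathcal O(\log n)$ for small $K$, $\exp(\Theta(n))$ for large $K$ |
| $0<\theta<1/(2a)$ | $\exp(\Theta(n^{1-2a\theta}))$ | $\mathcal O(\log n)$ |
| $\theta\ge1/(2a)$ | $\mathcal O(n)$ | $\mathcal O(\log n)$ |

Thus, for the degrees covered by (1.3), no method improves on exhaustive search by more than a constant in the exponent. For the tangential cone condition $(c_1,c_2)=(1,0)$ at all points, we locate the transition from polynomial to exponential cost exactly at $K=1$. If the same condition is imposed at $u^\dagger$ only, the cost is exponential for every $K>0$.

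Several tools are borrowed. Hiding a random direction from an algorithm is a standard device in oracle complexity [16]. The closest results we know are the bounds for approximately convex minimization in [19, 20]. Lower bounds for other problem classes have been given for Gauss–Newton type methods in [21] and for local sampling methods in [2]. None of these deals with degrees of nonlinearity or source conditions. Our hard operators contain a slowly turning spiral in the spirit of [10]. Two of our four upper bounds are variants of known methods [3, 12, 15]. The bound in the intermediate regime combines model fitting as in derivative-free optimization [4] with the approximation of balls by polytopes (cf [14]).

Section 2 fixes the problem classes and the notion of cost. Section 3 contains the upper bounds. The main theorems and the lower bounds are in section 4, and section 5 lists what remains open.

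## 2. General assumptions and the cost of a convergence rate

Let $U$ and $V$ be real, separable, infinite-dimensional Hilbert spaces, and let $(e_j)_{j\ge1}$ be an orthonormal basis of $U$. We write $P_m$ for the orthogonal projection onto $U_m:=\operatorname{span}\{e_1,\dots,e_m\}$, with $P_0=0$. We fix parameters

$$a>0,\qquad 0<\mu\le1,\qquad K>0,\qquad 0<c_1\le1,\qquad c_2\ge0,\qquad s:=c_1+2c_2\le2,$$

and set

$$\|h\|_{-a}^2:=\sum_{j\ge1}j^{-2a}\langle h,e_j\rangle^2,\qquad B:=\{u\in U:\|u\|\le3\}.$$

Unless stated otherwise, $C$, $c$ and the constants implied by $\mathcal O$ and $\asymp$ are positive and depend only on these parameters.

**Assumption 2.1.**

*(1) The operator $F:B\to V$ satisfies $\|F(\tilde u)-F(u)\|\le\|\tilde u-u\|_{-a}$ for all $u,\tilde u\in B$.*

*(2) Equation (1.1) has a solution $u^\dagger$ in the interior of $B$ at which $F$ has a Fréchet derivative $A:=F'(u^\dagger)$.*

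*(3) The distance function $d(R):=\min\{\|u^\dagger-A^*w\|:\|w\|\le R\}$ satisfies $d(t^{\mu-1})\le t^\mu$ for all $t>0$.*

*(4) Inequality (1.2) holds for $u=u^\dagger$ and all $\tilde u\in B$.*

Item (1) implies that $F$ is weakly continuous and that $\|Ah\|\le\|h\|_{-a}$. For $\mu<1$, item (3) reads $d(R)\le R^{-\mu/(1-\mu)}$. For $\mu=1$ it is the benchmark source condition $u^\dagger=A^*w$ with $\|w\|\le1$. The more general bound $d(\rho t^{\mu-1})\le\rho t^\mu$, with domain $\rho B$, reduces to (3) on passing to $\rho^{-1}F(\rho\,\cdot)$. This replaces $K$ by $K\rho^{s-1}$.

**Definition 2.2.** *The pointwise class $\mathcal P$ consists of all pairs $(F,u^\dagger)$ satisfying assumption 2.1. The uniform class $\mathcal Q\subseteq\mathcal P$ consists of those pairs for which, at every interior point $u$ of $B$, the operator $F$ is Fréchet differentiable and (1.2) holds for all $\tilde u\in B$.*

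**Definition 2.3.** *An evaluation at $u\in B$ returns $F(u)$ and all existing partial derivatives of $F$ at $u$, of every order, with respect to $(e_j)$. A method knows the parameters, the basis and the data. It chooses each evaluation point, and finally its output, as a measurable function of the previous answers and of a random seed.*

*For a class $\mathcal C$, the cost $N_{\mathcal C}(\varepsilon)$ is the least $N$ with the following property: some method with at most $N$ evaluations, given the exact data $v$, returns for every $(F,u^\dagger)\in\mathcal C$ an element within distance $\varepsilon$ of $u^\dagger$ with probability at least $3/4$.*

Where $F$ is differentiable, one evaluation supplies the whole operators $F'(u)$ and $F'(u)^*$. All other computations are free. The definition therefore covers Landweber and Newton type iterations, restarts, continuation and random search. Our lower bounds hold in this model, whereas our upper bounds use deterministic methods and noisy data.

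Besides $\theta$ we need the exponents

$$\gamma:=\min\Big\{\frac{\mu}{1+\mu},\ \frac{\mu c_1}{1+\mu-2\mu c_2}\Big\},\qquad b:=a(1+\mu),\qquad \beta:=\min\{1,\,1-2a\theta\}. \tag{2.1}$$

The second denominator is positive because $c_2<1$.

**Remark 2.4.** We have $\theta=\mu(s-1)-(1-c_1)$, and we distinguish three cases.

(A) Case $\theta<0$. The second entry of the minimum defining $\gamma$ is strictly smaller than the first, so the rate falls short of the linear one. This case contains all degrees with $c_1<1$ and $c_1+c_2\le1$ when $\mu<1$.

(B) Case $\theta=0$. The two entries agree, and $s\ge1$. This case contains the degree $(1,0)$ for every $\mu$, and the line $c_1+c_2=1$ for $\mu=1$.

(C) Case $\theta>0$. Here $\gamma=\mu/(1+\mu)$ and $s>1$. This case contains all admissible degrees with $c_1=1$ and $c_2>0$.

## 3. Error estimates and upper bounds for the cost

We begin with a stability estimate, which is a Hilbert space form of the argument in [7]. Put

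$$\varphi(t):=\max\big\{(8t^\mu)^{\frac1{1+\mu}},\ (8K^\mu t^{\mu c_1})^{\frac1{1+\mu-2\mu c_2}}\big\},$$

so that $\varphi(t)\le Ct^\gamma$ for $t\le1$.

**Lemma 3.1.** *Let $(F,u^\dagger)\in\mathcal P$. Then*

$$\|(I-P_m)u^\dagger\|\le2(m+1)^{-a\mu}\qquad\text{for all } m\ge0, \tag{3.1}$$

*and in particular $\|u^\dagger\|\le2$. If $\|u\|\le\|u^\dagger\|$, then $h:=u-u^\dagger$ satisfies*

$$\|h\|^2\le2t^{\mu-1}\|Ah\|+2t^\mu\|h\|\qquad\text{for all }t>0, \tag{3.2}$$

$$\|h\|\le\varphi(\|F(u)-v\|). \tag{3.3}$$

**Proof.** By item (3) we have $|\langle u^\dagger,h\rangle|\le t^{\mu-1}\|Ah\|+t^\mu\|h\|$ for all $h\in U$ and $t>0$. The choice $h=(I-P_m)u^\dagger$, $t=(m+1)^{-a}$ gives (3.1). If $\|u^\dagger+h\|\le\|u^\dagger\|$, then $\|h\|^2\le-2\langle u^\dagger,h\rangle$, which gives (3.2).

For $h\ne0$ take $t=\|Ah\|/\|h\|$ in (3.2), or let $t\to0$ if $Ah=0$. This yields $\|h\|^{1+\mu}\le4\|Ah\|^\mu$. With $D:=\|F(u)-v\|$, item (4) gives $\|Ah\|\le2\max\{D,KD^{c_1}\|h\|^{2c_2}\}$, and (3.3) follows. □

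**Theorem 3.2.** *Let $\delta>0$ be sufficiently small and $n:=\lceil\delta^{-1/b}\rceil$. There are deterministic methods which, given $\delta$ and $v^\delta$, have error at most $C\delta^\gamma$ and use at most*

*(a) $\exp(Cn)$ values of $F$, on $\mathcal P$;*

*(b) $Cn\exp(Cn^{1-2a\theta})$ values of $F$, on $\mathcal P$ if $\theta>0$;*

*(c) $C\log n$ values of $F$ and $F'$, on $\mathcal Q$ if $\theta>0$, or if $\theta=0$ and $K\le K_-$, where $K_->0$ depends only on $\mu,c_1,c_2$;*

*(d) $C\delta^{-2}$ values of $F$ and $F'$, on $\mathcal Q$ if $(c_1,c_2)=(1,0)$ and $K<1$.*

In (b), derivatives away from $u^\dagger$ need not resemble $A$, so $A$ has to be learned from secants. The next lemma says how many secants suffice.

**Lemma 3.3.** *Let $X$ be an $m$-dimensional Euclidean space and $0<\lambda\le1$. There is a set $S\subset X$ of at most $m\,5^{\lceil m\lambda^2\rceil}$ unit vectors such that every linear map $T:X\to V$ satisfies $\|T\|\le3\lambda^{-1}\max_{x\in S}\|Tx\|$.*

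**Proof.** Let $k:=\lceil m\lambda^2\rceil$. Split $X$ into $\lceil m/k\rceil\le2\lambda^{-2}$ orthogonal subspaces of dimension at most $k$. The unit sphere of each has a $\frac12$-net with at most $5^k$ points. Let $S$ be the union of these nets. On each subspace $T$ has norm at most $2\max_{x\in S}\|Tx\|$, and the Cauchy–Schwarz inequality gives the assertion. □

**Proof of theorem 3.2.**

(a) This part works for every $\delta\le1$. Let $u$ satisfy the bounds (3.1). For $j\le n$, round $j^{-a}\langle u,e_j\rangle$ towards zero to a number $k_jn^{-b-1/2}$ with $k_j\in\mathbb Z$, and drop the coordinates with $j>n$. The resulting element $[u]$ satisfies

$$\|[u]\|\le\|u\|,\qquad \|[u]-u\|_{-a}\le3n^{-b}\le3\delta.$$

Let $G$ be the set of all such $[u]$. The index block $n2^{-i-1}<j\le n2^{-i}$ has at most $n2^{-i}$ elements. On it, (3.1) gives $\sum k_j^2\le4n2^{2b(i+1)}$, and hence $\sum|k_j|\le2n2^{b(i+1)}$. The number of vectors in $\mathbb Z^p$ of $\ell^1$-norm at most $\Lambda$ is bounded by $(2e(1+\Lambda/p))^p$, which increases with $p$. Therefore

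$$\log|G|\le C\sum_{i\ge0}n2^{-i}(i+1)\le Cn.$$

Evaluate $F$ on $G$, and return an element $u$ of least norm among those with $\|F(u)-v^\delta\|\le4\delta$. Since $[u^\dagger]$ is one of them,

$$\|u\|\le\|u^\dagger\|,\qquad\|F(u)-v\|\le5\delta. \tag{3.4}$$

The error bound follows from (3.3).

(b) For $\sigma>0$ put $t:=\sigma^{1+\mu}$ and $|h|_\sigma:=(\|Ah\|^2+\sigma^2\|h\|^2)^{1/2}$. Let $E(u):=F(u)-v-A(u-u^\dagger)$. We claim that there are constants $\sigma_0\le1$ and $C_1$ such that, for $\sigma\le\sigma_0$,

$$|u-u^\dagger|_\sigma\le50t\quad\Longrightarrow\quad u\in B\quad\text{and}\quad\|E(u)\|\le C_1\sigma^\theta t. \tag{3.5}$$

Indeed, $\|u-u^\dagger\|\le50\sigma^\mu\le1$ if $\sigma_0$ is small. With $D:=\max\{t,\|F(u)-v\|\}$, item (4) gives

$$\|E(u)\|\le 2500K\,t^{c_1-1}\sigma^{2\mu c_2}D=2500K\sigma^\theta D.$$

For small $\sigma_0$ this is at most $D/2$. Then $D\le50t+D/2$, and (3.5) follows. We decrease $\sigma_0$ so that also $3600C_1\sigma_0^\theta\le1$.

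Call a point $u$ and a bounded linear operator $T:U\to V$ *good at level $\sigma$* if

$$|u-u^\dagger|_\sigma\le12\sigma^{1+\mu},\qquad\|(T-A)h\|\le\tfrac1{50}|h|_\sigma\quad\text{for all }h\in U. \tag{3.6}$$

At level $\sigma$ we use the dimension $m:=\lceil(100/\sigma)^{1/a}\rceil$, for which $\|A(I-P_m)\|\le\sigma/100$.

*The first level.* Let $\epsilon>0$ be a small constant. For small $\delta$, part (a) with a fixed noise bound finds, at constant cost, a point $u$ with $\|u-u^\dagger\|\le\epsilon$. Put $Te_j:=(F(u+\epsilon e_j)-F(u))/\epsilon$ for $j\le m$, and $Te_j:=0$ otherwise. Items (1) and (4) give

$$\|T-A\|\le8K\sqrt m\,\epsilon^{s-1}+\sigma_0/100.$$

Since $s>1$, the pair $(u,T)$ is good at level $\sigma_0$ if $\epsilon$ is small enough.

*Updating the operator.* Let $(u,T)$ be good at level $2\sigma\le\sigma_0$, and assume $t=\sigma^{1+\mu}\ge\delta$. The norm $|h|:=(\|Th\|^2+4\sigma^2\|h\|^2)^{1/2}$ is known to the method, and (3.6) gives

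$$\tfrac12|h|_\sigma\le|h|\le\tfrac52|h|_\sigma,\qquad|u-u^\dagger|_\sigma\le48t.$$

Apply lemma 3.3 to $(U_m,|\cdot|)$ with $\lambda:=3600C_1\sigma^\theta$. Evaluate $F$ at $u$ and at all points $u+tx$ with $x\in S$. These points satisfy the hypothesis of (3.5). Hence the secants $y(x):=(F(u+tx)-F(u))/t$ obey $\|y(x)-Ax\|\le2C_1\sigma^\theta$.

Choose any linear map $Y:U_m\to V$ with $\|y(x)-Yx\|\le2C_1\sigma^\theta$ on $S$. The restriction of $A$ shows that one exists. Lemma 3.3 gives $\|(Y-A)h\|\le|h|/300$ on $U_m$. For $h\in U$ we have $|P_mh|_\sigma\le1.01|h|_\sigma$, and so $|P_mh|\le3|h|_\sigma$. Thus $T^+:=YP_m$ satisfies

$$\|(T^+-A)h\|\le\tfrac1{100}|h|_\sigma+\tfrac{\sigma}{100}\|h\|\le\tfrac1{50}|h|_\sigma.$$

*Updating the point.* Let $u^+$ be the element of least norm in

$$\{x\in U:\|F(u)-v^\delta+T^+(x-u)\|\le3t\}.$$

This set contains $u^\dagger$, because there the norm in question is at most $\delta+\|E(u)\|+48t/50$. So $\|u^+\|\le\|u^\dagger\|$, and $h:=u^+-u^\dagger$ satisfies $\|T^+h\|\le6t$. It follows that $\|Ah\|\le7t+\sigma\|h\|/49$. Inequality (3.2) with parameter $\sigma$ now gives

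$$\|h\|^2\le14\sigma^{2\mu}+3\sigma^\mu\|h\|.$$

Hence $\|h\|\le6\sigma^\mu$ and $\|Ah\|\le8t$, and $(u^+,T^+)$ is good at level $\sigma$.

We halve $\sigma$ as long as $\sigma^{1+\mu}\ge\delta$. The final error is at most $C\delta^{\mu/(1+\mu)}$. The dimensions $m$ sum to $\mathcal O(n)$, and at each level

$$m\lambda^2\le C\sigma^{2\theta-1/a}\le C\max\{1,n^{1-2a\theta}\}.$$

This gives the stated count.

(c) We use a constrained Gauss–Newton method (cf [12]). Let $\eta(t):=Kt^{c_1-1}\varphi(t)^{2c_2}$. If $\theta>0$, then $\eta(t)\le Ct^{\theta/(1+\mu)}$ for $t\le1$. If $\theta=0$ and $K\le1$, then $\eta(t)\le CK$, with $C$ depending only on $\mu,c_1,c_2$. In both cases of the assertion there is therefore $t_0\in(0,1]$ with $\eta\le1/12$ on $(0,t_0]$.

By (3.4) we find, at constant cost, a point with $\|u\|\le\|u^\dagger\|$ and $\|F(u)-v\|\le t$ for $t=t_0$. Given such a point with $8\delta\le t\le t_0$, let $u^+$ be the element $x$ of least norm subject to

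$$\|x-u\|\le\varphi(t),\qquad\|F(u)-v^\delta+F'(u)(x-u)\|\le\delta+t/12.$$

By (3.3) and (1.2), the point $u^\dagger$ is feasible. Hence $\|u^+\|\le\|u^\dagger\|$. With $D:=\max\{t,\|F(u^+)-v\|\}$, inequality (1.2) gives

$$\|F(u^+)-v\|\le2\delta+\frac t{12}+K(2D)^{c_1}\varphi(t)^{2c_2}\le\frac t3+\frac D6.$$

This forces $D=t$ and $\|F(u^+)-v\|\le t/2$. After $\mathcal O(\log(1/\delta))$ steps we have $t<8\delta$, and (3.3) applies.

(d) We use outer approximations (cf [3, 15]). Let $u_1:=0$ and $D_k:=\|F(u_k)-v^\delta\|$. Stop if $D_k\le3\delta/(1-K)$. Otherwise let $u_{k+1}$ be the element $x$ of least norm subject to

$$\|F(u_i)-v^\delta+F'(u_i)(x-u_i)\|\le KD_i+2\delta,\qquad i=1,\dots,k.$$

By (1.2), the point $u^\dagger$ is feasible, so all iterates have norm at most $\|u^\dagger\|\le2$. Since $\|F'(u_k)\|\le1$, we have $\|u_{k+1}-u_k\|\ge(1-K)D_k-2\delta>\delta$. The feasible sets are convex and nested, which gives $\|u_{k+1}\|^2\ge\|u_k\|^2+\delta^2$. The method thus stops after at most $1+4\delta^{-2}$ evaluations, and (3.3) applies. □

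## 4. Lower bounds and thresholds of tractability

For an accuracy $\varepsilon$ put

$$n(\varepsilon):=\varepsilon^{-1/(b\gamma)}.$$

When $\varepsilon\asymp\delta^\gamma$, this has the order of the number $n$ in theorem 3.2. We can now state the two main theorems. In both, $\varepsilon\to0$.

**Theorem 4.1.** *For the pointwise class $\mathcal P$ and every $K>0$ the following holds.*

*(a) If $\theta\le0$, then $\log N_{\mathcal P}(\varepsilon)\asymp n(\varepsilon)$.*

*(b) If $0<\theta<1/(2a)$, then $\log N_{\mathcal P}(\varepsilon)\asymp n(\varepsilon)^{1-2a\theta}$.*

*(c) If $\theta\ge1/(2a)$, then $N_{\mathcal P}(\varepsilon)=\mathcal O(n(\varepsilon))$.*

**Theorem 4.2.** *For the uniform class $\mathcal Q$ the following holds.*

*(a) If $\theta<0$, then $\log N_{\mathcal Q}(\varepsilon)\asymp n(\varepsilon)$ for every $K>0$.*

*(b) If $\theta>0$, then $N_{\mathcal Q}(\varepsilon)=\mathcal O(\log(1/\varepsilon))$ for every $K>0$.*

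*(c) If $\theta=0$, there are $0<K_-<K_+<\infty$, depending only on $a,\mu,c_1,c_2$, such that $N_{\mathcal Q}(\varepsilon)=\mathcal O(\log(1/\varepsilon))$ for $K\le K_-$ and $\log N_{\mathcal Q}(\varepsilon)\asymp n(\varepsilon)$ for $K\ge K_+$.*

*(d) If $(c_1,c_2)=(1,0)$, then $N_{\mathcal Q}(\varepsilon)=\mathcal O(\varepsilon^{-2/\gamma})$ for every $K<1$ and $\log N_{\mathcal Q}(\varepsilon)\asymp n(\varepsilon)$ for every $K>1$.*

Since $\mathcal Q\subseteq\mathcal P$, lower bounds are needed in four *hard cases*:

- (H1) class $\mathcal Q$ with $\theta<0$;
- (H2) class $\mathcal Q$ with $\theta=0$ and $K\ge K_+$;
- (H3) class $\mathcal Q$ with $(c_1,c_2)=(1,0)$ and $K>1$;
- (H4) class $\mathcal P$ with $0\le\theta<1/(2a)$.

In a worst-case bound the difficult problem may change with $\varepsilon$, whereas convergence rates refer to one fixed equation. For $\mu<1$ the obstruction persists in that sense.

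**Theorem 4.3.** *Let $\mu<1$ and consider one of the hard cases. For every method that generates an infinite sequence of evaluation points $u_1,u_2,\dots$ from exact data, there is a problem $(F,u^\dagger)$ in the class such that, with probability one,*

$$\liminf_{k\to\infty}\,(\log k)^{a\mu/\beta}\,\|u_k-u^\dagger\|>0.$$

The proofs rest on a finite-dimensional map that agrees with a fixed affine map except at points noticeably correlated with a hidden direction $\omega$. At those points the image of $\omega$ is slowly stretched and turned through a right angle. The stretching is what keeps the cone constant close to one.

**Lemma 4.4.** *For every $K_0>1$ there are constants $L,M\ge1$ and $q\in(0,1)$, depending only on $K_0$, with the following property. For every $m$, every unit vector $\omega\in\mathbb R^m$ and every $0<\lambda\le1/4$ there is a $C^\infty$ map $H:\mathbb R^m\to\mathbb R^{m+1}$ such that, with*

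$$\tau:=\|\tilde x-x\|,\qquad \Delta H:=H(\tilde x)-H(x),\qquad E_H:=\Delta H-H'(x)(\tilde x-x),$$

*the following holds for all $x,\tilde x$.*

*(1) $H(\omega)=0$, and $\omega=H'(\omega)^*w$ for some $w$ with $\|w\|\le1$.*

*(2) $\tau/2\le\|\Delta H\|\le L\tau$ and $\|E_H\|\le K_0\|\Delta H\|$.*

*(3) $\|H''\|\le L/\lambda$ and $\|E_H\|\le L\lambda^{-1}\min\{\tau,\tau^2\}$. For $x=\omega$ we even have $\|E_H\|\le L\lambda\min\{\tau,\tau^2\}$.*

*(4) Near every point $x$ with $|\langle\omega,x\rangle|\le q\lambda\|x\|$, the map $H$ coincides with $H_0(x):=(x,-M)$.*

**Proof.** Choose $S>0$ and $\kappa\in(0,1/2]$ with $1+e^{-S}+8\kappa\le K_0$. Put $M:=e^S$ and $\zeta:=1+\mathrm i\pi/(2S)$, so that $e^{\zeta S}=\mathrm iM$. For $0\le\xi\le S$ we have

$$|1-e^{-\zeta\xi}|^2=1-2e^{-\xi}\cos\frac{\pi\xi}{2S}+e^{-2\xi}.$$

This is at most $1$ for $\xi\le2S/3$, and at most $1+e^{-4S/3}$ otherwise. Hence

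$$|1-e^{-\zeta\xi}|\le1+e^{-S},\qquad0\le\xi\le S. \tag{4.1}$$

Let $\epsilon:=\kappa/(2|\zeta|M)$. Since $\int_0^1dy/y$ diverges, there are $q\in(0,1)$ and a smooth even function $f:\mathbb R\to[0,S]$ with

$$f=0\ \text{ on }[0,q],\qquad f=S\ \text{ on }[1,\infty),\qquad0\le yf'(y)\le\epsilon.$$

For $x\in\mathbb R^m$ write

$$t:=\langle\omega,x\rangle,\quad x_\perp:=x-t\omega,\quad\nu:=(1+\|x\|^2)^{1/2},\quad p:=|t|/\nu,\quad z:=e^{\zeta f(p/\lambda)}.$$

Identify $\omega^\perp\times\mathbb C$ isometrically with $\mathbb R^{m+1}$ through $(x_\perp,y_1+\mathrm iy_2)\mapsto(x_\perp+y_1\omega,\,y_2)$, and define

$$H(x):=(x_\perp,\ tz-\mathrm iM).$$

This map is smooth. If $|t|\le q\lambda\|x\|$, then $p<q\lambda$, so $z=1$ near $x$. This proves (4).

We turn to (2), and mark quantities belonging to $\tilde x$ with a tilde. If $0<p\le\tilde p$, then

$$|t|\,|\tilde z-z|\le|\zeta|M\epsilon\,|t|\log\frac{\tilde p}{p}\le\frac\kappa2\,(\tilde p\nu-|t|)\le\frac\kappa2\,(|\tilde t|+\tau-|t|)\le\kappa\tau.$$

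Here we used $\log y\le y-1$, $\nu\le\tilde\nu+\tau$ and $\tilde p\le1$. The resulting bound is trivial for $p=0$. In the same way, $|\tilde t|\,|\tilde z-z|\le\kappa\tau$ if $\tilde p\le p$.

Let $z^*:=\tilde z$ if $p\le\tilde p$, and $z^*:=z$ otherwise. With $h:=\tilde x-x$ we obtain

$$\Delta H=(h_\perp,\ z^*\langle\omega,h\rangle+\varrho),\qquad H'(x)h=(h_\perp,\ z\langle\omega,h\rangle+\varrho'),\qquad|\varrho|,|\varrho'|\le\kappa\tau. \tag{4.2}$$

The second formula follows from the first by passing to difference quotients. Since $1\le|z^*|\le M$, we get $\tau/2\le\|\Delta H\|\le(M+1)\tau$. Moreover $z/z^*=e^{-\zeta\xi}$ for some $\xi\in[0,S]$. So (4.1) and (4.2) give

$$\|E_H\|\le(1+e^{-S})(\|\Delta H\|+\kappa\tau)+2\kappa\tau\le(1+e^{-S}+8\kappa)\|\Delta H\|.$$

This proves (2).

For the remaining assertions put $Qh:=(h_\perp,\mathrm iM\langle\omega,h\rangle)$ and $\psi(y):=y(e^{\zeta f(y)}-\mathrm iM)$. The function $\psi$ is smooth and vanishes for $|y|\ge1$, and

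$$H(x)=Q(x-\omega)+\big(0,\ \lambda\nu\,\psi(t/(\lambda\nu))\big). \tag{4.3}$$

The function $(t,y)\mapsto y\psi(t/y)$, $y>0$, has bounded first derivatives and second derivatives of size $\mathcal O(1/y)$, with constants depending only on $K_0$. The first two derivatives of $\nu$ have norm at most one. Hence $\|H''\|\le L/\lambda$ for a suitable $L$. Together with (2), this gives the general bound for $E_H$ after enlarging $L$.

If $\|x-\omega\|\le1/2$, then $t\ge1/2>\lambda\nu$, so the last term of (4.3) vanishes. Otherwise $\nu\le5\|x-\omega\|$, so that term has norm at most $5\lambda\|\psi\|_\infty\|x-\omega\|$. Thus $H(\omega)=0$ and $H'(\omega)=Q$, and the bound for $E_H$ at $\omega$ follows. Finally, $\omega=Q^*(0,\mathrm i/M)$. □

We now place scaled copies of $H$ in the blocks $U^{(l)}:=\operatorname{span}\{e_j:2^l\le j<2^{l+1}\}$, $l\ge0$. Write $u^{(l)}$ for the component of $u$ in $U^{(l)}$, and put

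$$\sigma_l:=\frac{2^{-a(l+1)}}{4L},\qquad r_l:=c_0\sigma_l^\mu,\qquad 0<c_0\le\tfrac12.$$

Let $\mathcal L$ be a set of levels. For $l\in\mathcal L$ let $H_l$ be the map of lemma 4.4 for a unit vector $\omega_l\in U^{(l)}$ and a parameter $\lambda_l$. Define

$$F_l(u^{(l)}):=\begin{cases}\sigma_lr_lH_l(u^{(l)}/r_l),&l\in\mathcal L,\\ \sigma_lu^{(l)},&l\notin\mathcal L,\end{cases}\qquad F:=\bigoplus_{l\ge0}F_l,\qquad u^\dagger:=\sum_{l\in\mathcal L}r_l\omega_l. \tag{4.4}$$

The target spaces of the $F_l$ are identified with fixed, mutually orthogonal subspaces of $V$. The exact data are $v=0$ for every choice of the $\omega_l$.

**Lemma 4.5.** *In each hard case, with $K_+$ sufficiently large in (H2), one can choose $K_0$, $c_0$, $l_0$ and $(\lambda_l)$ such that $2^l\lambda_l^2\asymp2^{\beta l}$ and the following holds. Let $\mathcal L=\{l\}$ with $l\ge l_0$, or let $\mu<1$ and $\mathcal L=\{l:l\ge l_0\}$. Then the pair (4.4) belongs to the class in question for all unit vectors $\omega_l$.*

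**Proof.** Item (1) of assumption 2.1 follows from lemma 4.4(2). Since $\|F_l'\|\le L\sigma_l\to0$, the operator $F$ is continuously Fréchet differentiable on $U$.

By lemma 4.4(1), $r_l\omega_l=A^*w_l$ with $\|w_l\|\le c_0\sigma_l^{\mu-1}$. Given $t>0$, take as source element the sum of the $w_l$ over all $l\in\mathcal L$ with $\sigma_l>t$. Its norm is at most $Cc_0t^{\mu-1}$, and the omitted part of $u^\dagger$ has norm at most $Cc_0t^\mu$. Here $C=1$ for a single level. For $\mu<1$ the sums are geometric, and $C$ depends only on $a$ and $\mu$. This gives item (3) for a suitable $c_0=c_0(a,\mu)$.

It remains to verify (1.2). In case (H3) take $K_0=K$ and $\lambda_l=1/4$. The cone condition of lemma 4.4(2) is preserved by scaling and by orthogonal sums, which settles this case.

In the other cases take $K_0=2$. Put $\Lambda_l:=1/\lambda_l$ if all base points are considered, and $\Lambda_l:=\lambda_l$ if the base point is $u^\dagger$. For an increment $h$ let $\tau:=\|h^{(l)}\|/r_l$. By lemma 4.4, the norm of the Taylor remainder of $F_l$, divided by $\|\Delta F_l\|^{c_1}\|h^{(l)}\|^{2c_2}$, is at most

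$$2L\Lambda_l\,\sigma_l^{1-c_1}r_l^{1-s}\min\{\tau^{1-s},\tau^{2-s}\}\le K_l:=\begin{cases}C_2\Lambda_l\sigma_l^{-\theta},&1\le s\le2,\\ C_2\Lambda_l\sigma_l^{1-c_1},&s<1.\end{cases} \tag{4.5}$$

For $s<1$ we used $r_l\tau\le6$. The constant $C_2$ does not depend on $K$.

Consequently $F$ satisfies (1.2), at the base points considered, with constant $\sum_{l\in\mathcal L}K_l$. If $s\ge1$, it does so even with constant $\sup_{l\in\mathcal L}K_l$. Indeed, for non-negative $x_l,y_l$ with $\sum x_l\le1$ and $\sum y_l\le1$, Hölder's inequality gives

$$\sum x_l^{c_1}y_l^{2c_2}\le\sum x_l^{c_1/s}y_l^{2c_2/s}\le1,$$

and we apply this to $x_l=\|\Delta F_l\|^2/\|\Delta F\|^2$ and $y_l=\|h^{(l)}\|^2/\|h\|^2$.

In case (H1) take $\lambda_l=1/4$. Then $K_l$ decays geometrically, because $s<1$ implies $c_1<1$. So a large $l_0$ suffices. In cases (H2) and (H4) we have $s\ge1$. For (H2) take $\lambda_l=1/4$ and $K_+\ge4C_2$. For (H4) take $\lambda_l=\min\{1/4,K/C_2\}\,\sigma_l^\theta$. In every case $2^l\lambda_l^2\asymp2^{\beta l}$. □

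From now on the $\omega_l$ are independent and uniformly distributed on the vectors with coordinates $\pm2^{-l/2}$. We say that a point $u$ *detects* $\omega_l$ if $|\langle\omega_l,u\rangle|>q\lambda_l\|u^{(l)}\|$.

**Lemma 4.6.** *In the setting of lemma 4.5 there is $c_3>0$ such that, for every method and every $l\in\mathcal L$, the probability that one of the first $N$ evaluation points detects $\omega_l$ is at most $2N\exp(-2c_32^{\beta l})$. Every point within distance $r_l/2$ of $u^\dagger$ detects $\omega_l$.*

**Proof.** Fix the seed and all hidden vectors except $\omega_l$. Run the method, with data $0$, on the reference operator obtained by replacing $H_l$ by $H_0$. The points of this run do not depend on $\omega_l$. By Hoeffding's inequality, each of them detects $\omega_l$ with probability at most $2\exp(-2^lq^2\lambda_l^2/2)$. If none of the first $N$ does, then lemma 4.4(4) and induction show that the run on $F$ has the same first $N$ points and answers. This proves the first assertion.

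For the second, note that $\|x-\omega_l\|\le1/2$ implies $\langle\omega_l,x\rangle\ge1/2>\|x\|/4$. □

**Proof of theorem 4.3.** Take $\mathcal L=\{l:l\ge l_0\}$ and $N_l:=\lceil\exp(c_32^{\beta l})\rceil$. By lemma 4.6 and the Borel–Cantelli lemma, almost surely we have

$$\|u_k-u^\dagger\|>r_l/2\qquad\text{for all large } l \text{ and all } k\le N_l.$$

For large $k$ let $l$ be the least level with $k\le N_l$. Then $2^{\beta l}\le C\log k$, and so $r_l\ge c(\log k)^{-a\mu/\beta}$. By Fubini's theorem there is a fixed sequence $(\omega_l)$ for which the conclusion holds for almost every seed. □

**Proof of theorems 4.1 and 4.2.** All upper bounds follow from theorem 3.2 with $\delta=c\varepsilon^{1/\gamma}$.

*Cases (H2), (H3) and (H4).* Here $b\gamma=a\mu$. Let $l$ be the largest level with $r_l/2\ge\varepsilon$, so that $2^l\asymp n(\varepsilon)$, and take $\mathcal L=\{l\}$. Projecting the output of a method onto $B$ does not increase its error, so we may regard the output as one more evaluation point. By lemma 4.6, a method with $N$ evaluations has average success probability at most $2(N+1)\exp(-2c_32^{\beta l})$. This can reach $3/4$ only if $\log N\ge c\,n(\varepsilon)^\beta$.

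*Case (H1).* The same argument would give only $\log N\ge c\varepsilon^{-1/(a\mu)}$, which is weaker than the assertion. We therefore let the hidden direction at a fine level conceal the sign of a much larger coordinate at a coarse level.

Start from (4.4) with $\mathcal L=\{l\}$, $K_0=2$ and $\lambda_l=1/4$. Let $k<l$ and $j:=2^k$, and write $y:=\langle u,e_j\rangle/r_k$ and $x:=u^{(l)}/r_l$. Let $g(x)$ be $1$ plus the last coordinate of $H_l(x)/M$. Then $g(\omega_l)=1$, and $g=0$ wherever $H_l=H_0$. Increments and Taylor remainders of $g$ are bounded in modulus by the norms of those of $H_l$.

Fix a smooth function $\phi$ with $0\le\phi'\le3$ and $\phi(y)=\operatorname{sign}y$ for $|y|\ge1/2$. The function $\Gamma(y):=y-\phi(y)$ satisfies $\Gamma(\pm1)=0$ and $\Gamma'(\pm1)=1$. For a sign $\chi\in\{-1,1\}$, replace the component $\sigma_k\langle u,e_j\rangle$ of $F$ by the two components

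$$\sigma_kr_k\,\Gamma(y),\qquad\sigma_lr_l\,(y-\chi g(x)). \tag{4.6}$$

The new operator, again called $F$, vanishes at $u^\dagger:=\chi r_ke_j+r_l\omega_l$.

The increments of (4.6) are bounded by $2\sigma_k|\langle h,e_j\rangle|$ and by $\sigma_k|\langle h,e_j\rangle|+L\sigma_l\|h^{(l)}\|$, respectively. Because of the factor $4L$ in the definition of $\sigma_k$ and $\sigma_l$, item (1) of assumption 2.1 still holds. Both $\sigma_ke_j$ and $\sigma_l\omega_l$ are images under $A^*$ of vectors of norm at most one. Since $c_0\le1/2$, item (3) follows as in lemma 4.5.

We check (1.2) at an arbitrary base point. Put $Z:=\|\Delta F\|^{c_1}\|h\|^{2c_2}$. By (4.5), the remainders of $F_l$ and of the second component in (4.6) together contribute at most $2K_lZ$. For large $l$ this is at most $KZ/2$.

With $\tau:=|\Delta y|$, the remainder of the first component is at most $C\sigma_kr_k\min\{\tau,\tau^2\}$, and $\|h\|\ge r_k\tau$. If $\tau\ge4$, then $|\Delta\Gamma|\ge\tau/2$, so $\|\Delta F\|\ge\sigma_kr_k\tau/2$. The computation (4.5) at level $k$ then bounds this remainder by $KZ/2$ for large $k$.

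If $\tau\le4$, we use instead

$$\sigma_lr_l\tau\le\sigma_lr_l\big(|\Delta(y-\chi g)|+|\Delta g|\big)\le2\|\Delta F\|.$$

Since $s\le2$ and $1+\mu-2\mu c_2=\mu c_1/\gamma$, the remainder is at most

$$C\,\frac{\sigma_kr_k^{1-2c_2}}{(\sigma_lr_l)^{c_1}}\,Z\le C_3\Big(\frac{\sigma_k^{\mu/\gamma}}{\sigma_l^{1+\mu}}\Big)^{c_1}Z. \tag{4.7}$$

Given a small $\varepsilon$, let $k$ be the largest level with $r_k>\varepsilon$. Let $l$ be the largest level for which the factor of $Z$ on the right of (4.7) is at most $K/2$. Then $\sigma_l^{1+\mu}\asymp\varepsilon^{1/\gamma}$, that is, $2^l\asymp n(\varepsilon)$. Since $\theta<0$ means $\mu/\gamma>1+\mu$, we have $l>k$ for small $\varepsilon$. Hence $(F,u^\dagger)\in\mathcal Q$ for all $\omega_l$ and $\chi$.

Finally, let $\chi$ be a fair sign independent of $\omega_l$. The reference operator, with $H_0$ in place of $H_l$ and $g=0$, depends on neither $\omega_l$ nor $\chi$. As in lemma 4.6, a run with $N$ evaluations on $F$ agrees with the reference run except with probability at most $2N\exp(-2c_32^l)$. Since $r_k>\varepsilon$, the $j$th coordinate of the reference output is within $\varepsilon$ of at most one of $\pm r_k$. The average success probability is therefore at most

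$$\tfrac12+2N\exp(-2c_32^l).$$

This can reach $3/4$ only if $\log N\ge c\,n(\varepsilon)$. □

**Remark 4.7.** The hard operators are regular in the usual senses. All of them are injective and continuously differentiable, and those used for theorems 4.1 and 4.2 are of class $C^\infty$. For $\theta\le0$ their derivatives have a Lipschitz constant independent of $\varepsilon$, because $\sigma_l/(r_l\lambda_l)$ is bounded. The operators (4.4) also satisfy the two-sided estimate $\|F(\tilde u)-F(u)\|\asymp\|\tilde u-u\|_{-a}$.

**Remark 4.8.** In the hard cases with $\mu<1$, a regularization method whose number of evaluations is polynomial in $1/\delta$ cannot guarantee any Hölder rate. To see this, apply it to exact data with $\delta=2^{-i}$, $i=1,2,\dots$, and list all evaluation points and projected outputs consecutively. By theorem 4.3 there is one fixed problem on which its error is eventually at least a positive multiple of $(\log(1/\delta))^{-a\mu/\beta}$ along this sequence. For the degrees covered by (1.3), global Tikhonov minimizers converge at a Hölder rate on the same problem.

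**Example 4.9** (smallness conditions)**.** Let $0<c_1<1$ and $c_1+c_2=1$, so that $\theta=-(1-\mu)c_2$. Under the benchmark source condition with $\|w\|\le\rho$, [7, theorem 3.3] gives the rate $\sqrt\delta$ for the norm of the error without any smallness condition. By theorem 4.2(c) and the scaling in section 2, this rate costs logarithmically many evaluations on the uniform class if $K\rho^{c_2}$ is small, and exponentially many if it is large. A smallness condition is thus unnecessary for the error estimate but necessary for efficient computation on this class. For $\mu<1$ the cost is exponential however small $K$ and $\rho$ are.

**Example 4.10** (the degree $(1,1/2)$)**.** The last section of [7] asks what can be gained from $c_1=1$ and $c_2>0$, and singles out $c_2=1/2$. For this degree $\theta=\mu$, and theorem 4.1 gives

$$\log N_{\mathcal P}(\varepsilon)\asymp\varepsilon^{2-\frac1{a\mu}}\quad\text{if }a\mu<\tfrac12,\qquad N_{\mathcal P}(\varepsilon)=\mathcal O\big(\varepsilon^{-\frac1{a\mu}}\big)\quad\text{if }a\mu\ge\tfrac12.$$

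For the degree $(1,0)$ we have $\log N_{\mathcal P}(\varepsilon)\asymp\varepsilon^{-1/(a\mu)}$ instead. The additional factor $\|\tilde u-u^\dagger\|$ in (1.2) therefore makes the rate $\delta^{\mu/(1+\mu)}$ attainable at polynomial cost precisely when $a\mu\ge1/2$.

## 5. Conclusions

On the classes considered here, the gap between the hypotheses of variational and of iterative regularization cannot be closed by a better algorithm. Whenever the exponent $\gamma$ is smaller than the linear one, reaching the rate $\delta^\gamma$ takes exponentially many evaluations, even if the degree holds at every point. The bound one for the tangential cone constant is a barrier for all methods. If the degree is known at the solution only, polynomial cost is possible exactly for $\theta\ge1/(2a)$, and then values of $F$ suffice.

These are worst-case statements for methods that access $F$ through evaluations. They do not exclude efficient methods that exploit further structure of a particular operator. Our upper bounds do not count the work for the convex subproblems, and the polynomial and logarithmic bounds are not claimed to be sharp.

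Two questions remain open. For $\theta=0$ on the uniform class, we have located the critical constant only for the degree $(1,0)$, and there the value $K=1$ is undecided. It is also open how the thresholds change for Bregman distances in Banach spaces and for distance functions that are not of power type.
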